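# A Short Proof of the Matrix-Scheduling Theorems for QSR-Dissipative Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the two theorems of Moalemi and Forbes on gain-scheduling QSR-dissipative subsystems with scheduling matrices. Both theorems concern bounded scheduling matrices that pseudo-commute with the subsystem matrices $S_i$. The first assumes that every $Q_i$ is negative definite. The second assumes that every $Q_i$ is negative semidefinite and that the $S_i$ coincide. Adding one square to the dissipation inequality of a subsystem makes it affine in the subsystem output, with an adjustable slope. Each theorem then follows from one substitution and a sum, with the original QSR matrices and storage functions. For strictly passive subsystems, another substitution gives input and output passivity indices that are at least as good as the original ones. When the scheduling matrices are continuous, each index is the best that can be guaranteed.

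*Index Terms:* Gain-scheduling, nonlinear control, QSR-dissipativity.

## I. Introduction

Dissipativity [1] describes a dynamical system through an inequality between stored and supplied energy. When the supply rate is a quadratic form with blocks $Q$, $S$, and $R$, feedback stability can be tested using these blocks [2]. A gain-scheduled controller blends several subcontrollers with time-varying weights, so such a test requires QSR matrices for the blend.

Early results of this kind use scalar scheduling signals. In [3], input strict passivity is preserved by multiplying the input and output of each subcontroller by the same signal. Finite gain and very strictly passive subsystems are treated in [4], conic subsystems in [5], and non-square QSR-dissipative subsystems in [6]. Moalemi and Forbes replaced the signals by matrices, first for very strictly passive subsystems [7] and then for QSR-dissipative subsystems [8]. The main result of [8] is a pair of theorems that give explicit QSR matrices for the scheduled system.

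The two theorems are proved separately in [8]. The first proof uses a lemma on a single scheduled subsystem, a shift of each output, the arithmetic mean-quadratic mean inequality, and the triangle inequality. The second uses two further lemmas, one of which stacks the outputs and divides by a time-varying singular value. Both proofs retain a quadratic term for every subsystem output, and must then merge these terms into one term in the overall output. Here the quadratic terms are cancelled before summing. The terms that remain are linear, and once they have a common slope they add up to the overall output. The contributions are:

1. Deriving both theorems of [8], with their constants and under no additional hypotheses, from a single inequality with a two-line proof. The activity hypothesis of the second theorem is also relaxed.
2. Obtaining from the same inequality sharper bounds for strictly passive, finite gain, and conic subsystems. For scalar scheduling signals, these dominate two pairs of competing bounds that are left unranked in [8].

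The architecture, the constants, and the use of pseudo-commutativity to rewrite the cross term are due to [8], building on [3], [6], [7]. Summing storage functions goes back to [1]. The added square is Young's inequality, and choosing a common slope is the standard dual treatment of an infimal convolution [9, Section 16], known for quadratic forms through the parallel sum [10]. The contribution lies in applying this device to scheduling. None of these results is assumed in the proofs.

Sections II and III fix the notation and the architecture. Section IV proves the two theorems, Section V gives the sharper bounds, and Section VI illustrates them. Section VII concludes.

## II. Preliminaries

### A. Notation

The identity matrix is $\mathbf 1$, and $A\preceq B$ means that $B-A$ is positive semidefinite. Extreme eigenvalues are written $\lambda_{\max}$ and $\lambda_{\min}$, and the largest singular value is written $\sigma_{\max}$. The space $\mathcal L_{2e}$ consists of the signals that are square integrable on every bounded interval. For a horizon $T\ge0$,

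$$\langle f,g\rangle=\int_0^T f^{\mathsf T}(t)g(t)\,\mathrm dt,\qquad \|f\|^2=\langle f,f\rangle .$$

In each proof the input, the initial state, and $T$ are arbitrary but fixed. Sums run over $i\in\{1,\dots,N\}$ unless indicated otherwise, and suprema and infima run over $t\geq 0$.

### B. Definitions

**Definition 1 (QSR-dissipativity [1], [2]).** Let $Q$ and $R$ be symmetric. A system with state $x$, input $u$, and output $y$ is *$(Q,S,R)$-dissipative* with storage function $V\ge0$ if

$$\tilde V:=V(x(T))-V(x(0))\le\langle y,Qy\rangle+2\langle y,Su\rangle+\langle u,Ru\rangle \tag{1}$$

for every initial state, every $u\in\mathcal L_{2e}$, and every $T\ge0$. In particular, the system is

- *input strictly passive (ISP)* with index $\beta>0$ if $(Q,S,R)=(0,\tfrac12\mathbf 1,-\beta\mathbf 1)$,
- *output strictly passive (OSP)* with index $\varepsilon>0$ if $(Q,S,R)=(-\varepsilon\mathbf 1,\tfrac12\mathbf 1,0)$,
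- of *finite $\mathcal L_2$ gain* $\gamma$ if $(Q,S,R)=(-\mathbf 1,0,\gamma^2\mathbf 1)$, and
- *conic* with center $c$ and radius $r$ if $(Q,S,R)=(-\mathbf 1,c\mathbf 1,(r^2-c^2)\mathbf 1)$.

## III. Matrix-Gain-Scheduling Architecture

Let $\mathcal G_1,\dots,\mathcal G_N$ be causal subsystems on $\mathcal L_{2e}$, where $\mathcal G_i$ has input $u_i(t)\in\mathbb R^{n_u}$ and output $y_i(t)\in\mathbb R^{n_y}$, and is $(Q_i,S_i,R_i)$-dissipative with storage function $V_i$. The gain-scheduled system $\bar{\mathcal G}$ maps $u$ to $y$ through

$$u_i=\Phi_{u,i}\,u,\qquad \bar y_i=\Phi_{y,i}\,y_i,\qquad y=\sum_i\bar y_i . \tag{2}$$

Its state consists of the states of the subsystems.

### A. Scheduling Matrix Properties

The scheduling matrices $\Phi_{u,i}(t)$ and $\Phi_{y,i}(t)$ are square, piecewise continuous, and bounded in $t$. The trivial case in which all $\Phi_{y,i}$ vanish identically is excluded.

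**Definition 2 (Pseudo-commutativity [8]).** The scheduling matrices *pseudo-commute* with $S_i$ if

$$\Phi_{y,i}^{\mathsf T}(t)\,S_i=S_i\,\Phi_{u,i}(t)\quad\text{for all } t\ge 0. \tag{3}$$

Condition (3) is assumed for every $i$ throughout the paper.

### B. Scheduling Constants

The following constants are those of [8]. Let $\varepsilon_i=-\lambda_{\max}(Q_i)$, $\varepsilon_{\min}=\min_i\varepsilon_i$, and

$$a_i=\sup_t\sigma_{\max}^2\big(\Phi_{y,i}(t)\big),\qquad 
\bar\sigma_\Psi^2=\sup_t\lambda_{\max}\Big(\sum_i\Phi_{y,i}(t)\Phi_{y,i}^{\mathsf T}(t)\Big). \tag{4}$$

Thus $a_i$ is the quantity $\bar\sigma_{y,i}^2$ of [8], and $\bar\sigma_\Psi\in(0,\infty)$ is the supremum of the norm of $\Psi=[\Phi_{y,1}\ \cdots\ \Phi_{y,N}]$.

Let $\lambda_i=\lambda_{\max}(R_i)$, and let $\sigma_{u,i}(t)$ and $\nu_{u,i}(t)$ be the largest and smallest singular values of $\Phi_{u,i}(t)$. Set

$$\delta_i=\begin{cases}a_i\lambda_i\sup_t\sigma_{u,i}^2(t),&\lambda_i>0,\\ a_i\lambda_i\inf_t\nu_{u,i}^2(t),&\lambda_i\le0,\end{cases} \tag{5a}$$

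$$\delta=\Big(\max_{\lambda_i>0}\lambda_i\Big)\sup_t\sum_{\lambda_i>0}\sigma_{u,i}^2(t)-\Big(\min_{\lambda_i<0}|\lambda_i|\Big)\inf_t\sum_{\lambda_i<0}\nu_{u,i}^2(t), \tag{5b}$$

where a term with an empty index set is zero. Since $R_i\preceq\lambda_i\mathbf 1$ and $\nu_{u,i}^2\mathbf 1\preceq\Phi_{u,i}^{\mathsf T}\Phi_{u,i}\preceq\sigma_{u,i}^2\mathbf 1$, at every time

$$a_i\,\Phi_{u,i}^{\mathsf T}R_i\Phi_{u,i}\preceq\delta_i\mathbf 1,\qquad \sum_i\Phi_{u,i}^{\mathsf T}R_i\Phi_{u,i}\preceq\delta\mathbf 1. \tag{6}$$

No other property of $\delta_i$ and $\delta$ is used in Section IV.

## IV. Main Contribution

Both cases considered in [8] follow from the next lemma. The signal $p$ in it is free, and may be built from $u$ and $y$.

**Lemma 1.** *If $0\le\kappa\le\varepsilon_i$, then for every $\mathbb R^{n_y}$-valued $p\in\mathcal L_{2e}$,*

$$\tilde V_i\le 2\langle\bar y_i,\,S_iu-\kappa p\rangle+\kappa\|\Phi_{y,i}^{\mathsf T}p\|^2+\langle u_i,R_iu_i\rangle . \tag{7}$$

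*Proof.* By (1)–(3) and $Q_i\preceq-\kappa\mathbf 1$,

$$\tilde V_i\le-\kappa\|y_i\|^2+2\langle\bar y_i,S_iu\rangle+\langle u_i,R_iu_i\rangle .$$

Add $\kappa\|y_i-\Phi_{y,i}^{\mathsf T}p\|^2\ge0$ to the right-hand side. ∎

In each case below, $p$ is chosen so that the slope $S_iu-\kappa p$, after weighting, does not depend on $i$.

### A. Case 1: Every $Q_i$ is Negative Definite

**Theorem 1 ([8, Theorem 1]).** *Let the scheduling matrices be bounded and satisfy (3), and let $Q_i\prec0$ for all $i$. Define*

$$\bar S=\sum_i\frac{a_i}{\varepsilon_i}S_i,\qquad b_i=\delta_i+\frac{a_i^2\sigma_{\max}^2(S_i)}{\varepsilon_i},\qquad \nu_{\bar S}^2=\lambda_{\min}(\bar S^{\mathsf T}\bar S).$$

*Then $\bar{\mathcal G}$ is $(Q,S,R)$-dissipative with storage function $N\sum_i a_iV_i$ and*

$$Q=-\varepsilon_{\min}\mathbf 1,\qquad S=\varepsilon_{\min}\bar S,\qquad R=\Big(N\sum_i b_i-\varepsilon_{\min}\nu_{\bar S}^2\Big)\mathbf 1. \tag{8}$$

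*Proof.* For any $v\in\mathcal L_{2e}$, take $\kappa=\varepsilon_i$ and $p=(a_iS_iu+v)/(a_i\varepsilon_i)$ in (7), so that the slope is $-v/a_i$. Multiplying by $a_i$, and using $\|\Phi_{y,i}^{\mathsf T}p\|^2\le a_i\|p\|^2$ and (6), gives

$$\begin{aligned}
a_i\tilde V_i&\le-2\langle\bar y_i,v\rangle+\frac1{\varepsilon_i}\|a_iS_iu+v\|^2+\delta_i\|u\|^2\\
&\le-2\Big\langle\bar y_i-\frac{a_i}{\varepsilon_i}S_iu,\;v\Big\rangle+\frac{\|v\|^2}{\varepsilon_{\min}}+b_i\|u\|^2 .
\end{aligned}\tag{9}$$

(If $a_i=0$, then $\bar y_i=0$ and $\delta_i=0$, so (9) holds trivially.) Summing over $i$ with $v=\varepsilon_{\min}(y-\bar Su)/N$ and multiplying by $N$ gives

$$N\sum_i a_i\tilde V_i\le-\varepsilon_{\min}\|y-\bar Su\|^2+N\sum_i b_i\|u\|^2 .$$

Expanding the square and using $\|\bar Su\|^2\ge\nu_{\bar S}^2\|u\|^2$ yields (8). ∎

The matrices (8) are those of [8, (35)]. There $\nu_{\bar S}$ is called the smallest singular value of $\bar S$, and it enters through the same bound on $\|\bar Su\|$. It is therefore zero when $n_y<n_u$. The Appendix shows that this reading is necessary.

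### B. Case 2: Every $Q_i$ is Negative Semidefinite and the $S_i$ Coincide

**Theorem 2 ([8, Theorem 2]).** *Let the scheduling matrices be bounded and satisfy (3), with $\bar\sigma_\Psi>0$. Let $Q_i\preceq0$ and $S_i=S$ for all $i$, and set $\varepsilon=\varepsilon_{\min}/\bar\sigma_\Psi^2$. Then $\bar{\mathcal G}$ is $(-\varepsilon\mathbf 1,S,\delta\mathbf 1)$-dissipative with storage function $\sum_iV_i$.*

*Proof.* Take $\kappa=\varepsilon_{\min}$ and $p=y/\bar\sigma_\Psi^2$ in (7), so that the slope is $Su-\varepsilon y$. Summing over $i$ and using (6) and (4) gives

$$\begin{aligned}
\sum_i\tilde V_i&\le2\langle y,Su-\varepsilon y\rangle+\frac{\varepsilon}{\bar\sigma_\Psi^2}\sum_i\|\Phi_{y,i}^{\mathsf T}y\|^2+\delta\|u\|^2\\
&\le-\varepsilon\|y\|^2+2\langle y,Su\rangle+\delta\|u\|^2 .\qquad ∎
\end{aligned}$$

In [8], the output scheduling matrices are required to be *active*, meaning that at every time at least one of them is nonzero. The condition $\bar\sigma_\Psi>0$ only requires this at some time.

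## V. Discussion

The proofs of Theorems 1 and 2 are now complete. This section shows that other substitutions improve the constants. As in [8], the *base case* is $\Phi_{u,i}=s_i\mathbf 1$ and $\Phi_{y,i}=s_i\mathbf 1$ with scalar signals $s_i$. Bounds from [3]–[6] are quoted as they are reported in [8, Section V].

**Corollary 1.** *Under the hypotheses of Theorem 2, define*

$$\delta^\star=\sup_t\lambda_{\max}\Big(\sum_i\Phi_{u,i}^{\mathsf T}R_i\Phi_{u,i}\Big),\qquad
\varepsilon^\star=\Big[\sup_t\lambda_{\max}\Big(\sum_i\frac{\Phi_{y,i}\Phi_{y,i}^{\mathsf T}}{\varepsilon_i}\Big)\Big]^{-1},$$

*with $\varepsilon^\star=0$ if $\varepsilon_{\min}=0$. Then $\bar{\mathcal G}$ is $(-\varepsilon^\star\mathbf 1,S,\delta^\star\mathbf 1)$-dissipative. Moreover, $\varepsilon^\star\ge\varepsilon$ and $\delta^\star\le\delta$.*

*Proof.* If $\varepsilon_{\min}=0$, sum (7) with $\kappa=0$. Otherwise, sum (7) with $\kappa=\varepsilon_i$ and $p=\varepsilon^\star y/\varepsilon_i$. The slope is $Su-\varepsilon^\star y$, and the middle terms total

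$$(\varepsilon^\star)^2\sum_i\frac{\|\Phi_{y,i}^{\mathsf T}y\|^2}{\varepsilon_i}\le\varepsilon^\star\|y\|^2 .$$

In both cases the last terms total at most $\delta^\star\|u\|^2$. The comparisons follow from $\varepsilon_i\ge\varepsilon_{\min}$ and (6). ∎

### A. Subsystems are ISP or OSP

Here (3) reads $\Phi_{y,i}=\Phi_{u,i}^{\mathsf T}$. If the subsystems are OSP with indices $\varepsilon_i$, then $\bar{\mathcal G}$ is OSP with index $\varepsilon^\star$. If they are ISP with indices $\beta_i$, then $\bar{\mathcal G}$ is ISP with index

$$\beta^\star=\inf_t\lambda_{\min}\Big(\sum_i\beta_i\Phi_{u,i}^{\mathsf T}\Phi_{u,i}\Big),$$

provided that this number is positive. In the base case $\beta^\star=\inf_t\sum_i\beta_is_i^2$. This is at least the index $(\min_i\beta_i)\inf_t\sum_is_i^2$ of [3], [8], and at least the index $\sum_i\beta_i\inf_ts_i^2$ of [6].

For continuous scheduling matrices, no larger index can be guaranteed in either case. The memoryless subsystems $y_i=k_iu_i$ are ISP with index $k_i$ and OSP with index $1/k_i$. They give $y=K(t)u$ with $K=\sum_ik_i\Phi_{u,i}^{\mathsf T}\Phi_{u,i}$. On a unit eigenvector of $K(t)$ with eigenvalue $\mu$, the ISP supply rate with index $\beta$ equals $\mu-\beta$, and the OSP supply rate with index $\varepsilon'$ equals $\mu-\varepsilon'\mu^2$.

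Take $k_i=\beta_i$ and $\beta>\beta^\star$, or $k_i=1/\varepsilon_i$ and $\varepsilon'>\varepsilon^\star$. The supply rate is then negative for some input vector at some time, and by continuity on an interval. Large multiples of this input, supported on that interval, make the right-hand side of (1) arbitrarily negative. This is impossible, since the left-hand side is at least $-V(x(0))$.

### B. Subsystems Have Finite $\mathcal L_2$ Gain

A subsystem with gain $\gamma_i>0$ is $(-\gamma_i^{-1}\mathbf 1,0,\gamma_i\mathbf 1)$-dissipative with storage function $V_i/\gamma_i$, and (3) holds automatically. Applied to these matrices, Corollary 1 gives $\bar{\mathcal G}$ the gain $\gamma^\star=(\delta^\star/\varepsilon^\star)^{1/2}$. In the base case,

$$\gamma^\star=\sup_t\sum_i\gamma_is_i^2 .$$

This is at most the gain $(\max_i\gamma_i)\sup_t\sum_is_i^2$ of [8], and at most the gain $\sum_i\gamma_i\sup_ts_i^2$ of [4].

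### C. Subsystems are Conic

Let $\mathcal G_i$ be conic with center $c_i$, and suppose that every $b_i$ is positive. Theorem 1 gives the center $c=\sum_ia_ic_i$ and the radius $(N\sum_ib_i)^{1/2}$. Set $r=\sum_i\sqrt{b_i}$, which is no larger. Take $v=\sqrt{b_i}\,(y-cu)/r$ in the $i$th inequality (9), multiply by $r/\sqrt{b_i}$, and sum. The result is

$$\sum_i\frac{r\,a_i}{\sqrt{b_i}}\tilde V_i\le-\|y-cu\|^2+r^2\|u\|^2,$$

so $\bar{\mathcal G}$ is conic with center $c$ and radius $r$. This agrees with the classical rule that conic radii add in parallel [11]. The conic base case is treated in [5, Theorem 6.2.1].

## VI. Application Example

Consider the base case with $N=2$, $s_1(t)=2\cos t$, and $s_2(t)=\sin t$, so that $s_1^2+4s_2^2=4$.

If the subsystems are ISP with indices $1$ and $4$, the formulas of [6] and [8] give the indices $0$ and $1$, whereas $\beta^\star=4$. If the subsystems have gains $1$ and $4$, the formula of [4] gives the gain $8$, and Theorems 1 and 2 give $8$ and $16$, whereas $\gamma^\star=4$. The subsystems $y_1=u_1$ and $y_2=4u_2$ produce $y=4u$ and attain both new values.

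## VII. Closing Remarks

For bounded, pseudo-commuting scheduling matrices, both theorems of [8] follow by adding one square to each dissipation inequality and matching the resulting slopes. Other choices of the square sharpen the constants. Optimality has been shown for the ISP and OSP indices separately, under continuous scheduling. It is not claimed for general QSR matrices.

## Appendix

Theorem 1 fails if $\nu_{\bar S}$ is read as the least of the $\min(n_u,n_y)$ singular values of $\bar S$. Let $N=4$, let all scheduling matrices be identities, and take $Q_i=-\mathbf 1$, $R_i=0$, and

$$S_{1,2}=\begin{bmatrix}\pm1&0&0\\0&0&1\end{bmatrix},\qquad S_{3,4}=\begin{bmatrix}0&1&0\\\pm1&0&0\end{bmatrix},\qquad\text{so that}\quad \bar S=\begin{bmatrix}0&2&0\\0&0&2\end{bmatrix}.$$

Then $b_i=1$, and both singular values of $\bar S$ equal $2$. Let $z=[1\ 0\ 0]^{\mathsf T}$, and let $U_i$ be the rotation that takes the unit vector $S_iz$ to $[1\ 0]^{\mathsf T}$. The memoryless subsystem $y_i=(\mathbf 1+U_i)S_iu_i$ has zero supply rate, so it is $(Q_i,S_i,R_i)$-dissipative.

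For $u\equiv z$, one has $\bar Su=0$ and $y=[4\ 0]^{\mathsf T}$. The supply rate given by (8) is then $-16+(16-\nu_{\bar S}^2)=-\nu_{\bar S}^2$. Letting $T\to\infty$ in (1) forces $\nu_{\bar S}=0$.
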